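\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\Rtv}{R_{\mathrm{tv}}}
\newcommand{\Rsm}{R_{\mathrm{sm}}}
\newcommand{\Rch}{R_{\mathrm{ch}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Near-Optimal $\ell_p$ Certificates for\\ Parallel Encoding Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging a parallel quantum data encoding over random shifts of its input is a quantum channel. Saxena et al.\ certify the resulting classifier through the total variation distance between shifted noise distributions. We determine how far this channel and this certificate can be improved against $\ell_p$ perturbations. We consider the worst case over parallel encodings of arbitrarily many features on $d$ qubits, at a fixed confidence level. Channels must be data-independent and keep at least half of every frequency that is $1$-Lipschitz in $\ell_p$. With $\gamma=|1/2-1/p|$, total variation certifies the radius $2^{-\gamma d}$, up to factors polynomial in $d$. For $p>2$ this certificate is exponentially loose: stable noise achieves radius $\Theta(d^{-\gamma})$, and no channel does better. In particular, Cauchy noise certifies an $\ell_\infty$ radius of order $1/\sqrt d$ for any number of features. For $p<2$ smoothing itself is exponentially suboptimal: no distribution exceeds $2^{-\gamma d}\mathrm{poly}(d)$. General dephasing channels instead reach order $d^{-\gamma}$ for $1<p<2$, which is optimal up to a logarithm, and the optimal order $1/d$ for $p=1$.
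\end{abstract}

\section{Introduction}

A quantum classifier for classical data can be attacked before the data reach the circuit. Saxena, Wollschl\"ager, Franco, Lorenz and G\"unnemann \cite{saxena} defend against this with randomized smoothing \cite{cohen}. For Hamiltonian encodings, they show that adding random noise to the input amounts to applying a data-independent dephasing channel. They then bound the trace distance between two smoothed states by the total variation distance between two shifted copies of the noise. Gaussian noise gives an $\ell_2$ radius that is independent of the number $n$ of features.

In other norms the guarantee degrades with $n$. The $\ell_\infty$ radius is of order $1/\sqrt n$, and classical impossibility results say that changing the distribution does not help \cite{blum,kumar,yang}. Those results, however, concern classifiers that see the whole noisy input. A quantum classifier sees only the qubits that carry it, and $d$ qubits can carry $2^d-1$ independent features. Moreover, smoothing is only one of many ways to dephase an encoding.

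We ask how much can be gained from these two observations. In both cases the gain is exponential in $d$, and it occurs in complementary ranges of $p$ (Table~\ref{tab}).

\noindent We prove the following:
\begin{itemize}
\item For $p>2$, smoothing with stable noise gives an explicit certificate in which the number of qubits replaces the number of features. It covers sequential encodings too.
\item For $p<2$, a dephasing channel adapted to a parallel encoding certifies a radius that is inverse polynomial in $d$. On some encodings, every smoothing distribution that keeps the low frequencies has exponentially small radius.
\item We construct parallel encodings on which no channel that keeps the low frequencies improves on these certificates by more than a constant, or by more than a logarithmic factor when $1<p<2$.
\end{itemize}

\begin{table}[t]
\centering
\caption{Order of the best worst-case radius on $d$ qubits, with $\gamma=|1/2-1/p|$ (Theorem~\ref{th:main}). Entries marked $*$ are tight up to a factor $d^\gamma$, and the entry marked $\dagger$ up to $(\ln d)^\gamma$.}
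\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|ccc}
 & $p=1$ & $1<p<2$ & $2\le p\le\infty$\\\hline
Total variation bound & $2^{-d/2}$ $^*$ & $2^{-\gamma d}$ $^*$ & $2^{-\gamma d}$\\
Smoothing channels & $2^{-d/2}$ $^*$ & $2^{-\gamma d}$ $^*$ & $d^{-\gamma}$\\
All channels & $d^{-1}$ & $d^{-\gamma}$ $^\dagger$ & $d^{-\gamma}$
\end{tabular}
\end{table}

\section{Background}

\noindent\textbf{Notations and Definitions:}
\begin{itemize}
\item $D=2^d$, $1/p+1/q=1$ and $\gamma=|1/2-1/p|=|1/2-1/q|$. The imaginary unit is $\iota$.
\item $T(\rho,\rho')=\frac12\|\rho-\rho'\|_1$ is the trace distance, $\mathrm{TV}$ is the total variation distance, and $\odot$ is the entrywise product.
\item $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ is the Hellinger distance. It does not increase under post-processing.
\item The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$.
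\end{itemize}

\noindent\textbf{Encoding Schemes:}
A \emph{parallel encoding} \cite{schuld,saxena} of $x\in\R^n$ on $d$ qubits has a spectrum $\Lambda=(\lambda_1,\dots,\lambda_D)$ of vectors in $\R^n$ and applies
\[
U(x)=\mathrm{diag}\big(e^{-\iota\ip{\lambda_j}{x}}\big)_{j\le D}.
\]
The matrix entry $(i,j)$ of the state then oscillates with frequency $\lambda_i-\lambda_j$. A \emph{layer} is $U(x)$ followed by a data-independent channel $\N$ on the same qubits. The \emph{smoothing channel} of a random vector $\delta$ with characteristic function $\phi$ is
\[
\mathcal E_\phi(\rho)=\E\,U(\delta)\rho U(\delta)^H=[\phi(\lambda_j-\lambda_i)]_{ij}\odot\rho .
\]
It is a mixture of unitaries, so $\delta$ need not have finite moments.

An \emph{$L$-layer classifier} interleaves $L$ layers, possibly with different spectra, with arbitrary data-independent operations and ancillas. It ends with a binary measurement, and $f(x)$ is the probability of class~$1$.

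\smallskip
\noindent\textbf{Adversarial Robustness:}
Complete dephasing makes every classifier constant, so radii can only be compared if the channel preserves something. The feature $x\mapsto e^{\iota\ip\omega x}$ is $1$-Lipschitz in $\ell_p$ exactly when $\|\omega\|_q\le1$. Such features are already robust, and we require the channel to keep them.

\begin{definition}[Faithful Channel]
The \emph{coherence matrix} of a channel $\N$ is $A_{ij}=\bra i\N(\ket i\bra j)\ket j$. The channel is \emph{faithful} for $\Lambda$ if $\re A_{ij}\ge1/2$ whenever $\|\lambda_i-\lambda_j\|_q\le1$.
\end{definition}

The threshold $1$ only fixes the unit of length. For $p=2$, standard Gaussian smoothing is faithful for every spectrum.

\begin{definition}[Radius]
Write $\rho_x=\N(U(x)\rho U(x)^H)$. The \emph{radius} $r(\N,\Lambda)$ is the infimum of $\|x-y\|_p$ over all $x,y$ such that $T(\rho_x,\rho_y)\ge1/20$ for some state $\rho$. Define
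\[
\Rch(d,p)=\inf_{n,\Lambda}\ \sup_{\N\text{ faithful}} r(\N,\Lambda).
\]
Define $\Rsm$ in the same way with $\N$ restricted to smoothing channels. Define $\Rtv$ like $\Rsm$, with $r$ replaced by $\inf\{\|v\|_p:\mathrm{TV}(\delta,\delta+v)\ge1/20\}$.
\end{definition}

In all three quantities the noise may be tailored to the spectrum. The bound of \cite[Theorem 2]{saxena} is
\begin{equation}\label{eq:tv}
T(\rho_x,\rho_y)\le\mathrm{TV}(x+\delta,\,y+\delta),
\end{equation}
so $\Rtv\le\Rsm\le\Rch$.

The radius has a direct meaning for classifiers that measure $\rho_x$. If $f(x)\ge0.55$, then $f(y)>1/2$ whenever $\|x-y\|_p<r$. Conversely, suppose $\Tr\Pi(\rho_x-\rho_y)\ge1/20$ for a measurement operator $\Pi$. Then the operator $\frac12(\Pi+(1-\Tr\Pi\rho_y)I)$ gives $f(x)\ge0.525$ and $f(y)=1/2$. Upper bounds on $r$ therefore give actual attacks, and they limit every certificate that uses only the channel and the confidence.

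\section{Related Works}

Du et al.\ \cite{du} and Weber et al.\ \cite{weber} certify perturbations of the quantum state. Privacy guarantees for classical inputs of quantum encodings appear in \cite{angrisani}, and \cite{agyemang} designs noise using the quantum Fisher information. The closest work is \cite{saxena}. We know of no earlier result that gives feature-independent $\ell_\infty$ radii for all parallel encodings, or that separates smoothing from general dephasing.

Blum et al.\ \cite{blum}, Kumar et al.\ \cite{kumar} and Yang et al.\ \cite{yang} prove that classical smoothing loses a factor $n^{1/2-1/p}$ for $p>2$. Our hypercube attack adapts the sign-vector attacks in this literature to arbitrary quantum channels. Theorem~\ref{th:stable} shows that the loss in $n$ does not apply to the smoothed state itself.

Several of our tools are borrowed. Lemma~\ref{lem:der} is a form of the channel-extension bound from quantum metrology \cite{fujiwara,maccone}. We use Schoenberg's embedding of $|z-z'|^{q/2}$ \cite{schoenberg} and the exponential mechanism \cite{mcsherry}. The recursion for $1<p<2$ localizes, embeds into Hilbert space and repeats. This scheme is due to Bartal and Gottlieb \cite{bartal}, Krauthgamer, Petruschka and Sapir \cite{kps}, and Naor and Ren \cite{naorren}. We replace their Mazur map by one from which linear functionals can be read off. The expander and the torus in Section~\ref{sec:hard} are familiar obstructions to metric embeddings \cite{llr,cotype}. The quantity $(\ln D)^\gamma$ also appears in the nonlinear Lewis problem \cite[Question 1.3]{naorren}. That problem concerns all scales at once, and we do not resolve it.

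\section{Methods}
All proofs are in the appendix.

\subsection{Stable Smoothing for $p>2$}

Let the coordinates of $\delta$ be independent and symmetric $q$-stable, so that
\begin{equation}\label{eq:stable}
\phi(\omega)=\exp\big(-\sigma^q\|\omega\|_q^q\big).
\end{equation}
This channel is faithful for every spectrum when $\sigma^q\le\ln2$. To implement it, sample $\delta$ and encode $x+\delta$.

\begin{theorem}[Stable Smoothing: Feature-Independent Certificate]\label{th:stable}
Let $2<p\le\infty$. Consider an $L$-layer classifier in which each layer acts on $d$ qubits and is smoothed independently with \eqref{eq:stable}. For all $n$, all spectra and all $x,y\in\R^n$,
\begin{multline*}
\big|\arcsin\sqrt{f(x)}-\arcsin\sqrt{f(y)}\big|\\
\le\frac{\sqrt L\,(2\ln D)^{\gamma}}{\sigma\sin(\pi q/2)}\,\|x-y\|_p .
\end{multline*}
\end{theorem}

\begin{corollary}[Cauchy Smoothing]\label{cor}
Take $p=\infty$ in Theorem~\ref{th:stable}, so that the noise is Cauchy with scale $\sigma$. If $f(x)\ge f_0>1/2$, then $f(y)>1/2$ whenever
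\[
\|x-y\|_\infty<\frac{\sigma\arcsin(2f_0-1)}{\sqrt{8Ld\ln2}} .
\]
\end{corollary}

For comparison, the Gaussian certificate of \cite{saxena} gives the $\ell_\infty$ radius $\sigma\Phi^{-1}(f_0)/\sqrt{Ln}$, where $\Phi$ is the normal distribution function.

The proof does not condition on $\delta$. It bounds the sensitivity of the output by showing that the environment of the channel can estimate $\ip v{\lambda_i}$ from the level $i$. For $q=1$ the idea is as follows. Split the environment into two coherent states. Since there are only $D$ levels, measuring the first locates $\lambda_i$ to within $\ell_1$ distance $O(d)$. After displacement by this estimate, the second contains $O(d)$ photons. Counting them determines $\ip v{\lambda_i}$ with error $O(\sqrt d)$ for any $v\in[-1,1]^n$.

\subsection{Dephasing beyond Smoothing for $p<2$}

For $q>2$, the expression \eqref{eq:stable} is not a characteristic function. A channel, however, only needs a positive semidefinite $D\times D$ matrix with unit diagonal, and this matrix need not be a function of $\lambda_i-\lambda_j$.

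\begin{theorem}[Adapted Dephasing]\label{th:adapted}
Let $1\le p<2$. Every parallel encoding on $d$ qubits has a faithful channel $\rho\mapsto A\odot\rho$ such that every one-layer classifier using it satisfies
\[
\big|\arcsin\sqrt{f(x)}-\arcsin\sqrt{f(y)}\big|\le W\|x-y\|_p .
\]
Here $W\lesssim d^{\gamma}$ for $1<p<2$, and $W\lesssim d$ for $p=1$.
\end{theorem}

Together with the encodings of Section~\ref{sec:hard}, these certificates give our main result.

\begin{theorem}[Worst-Case Radius of Parallel Encodings]\label{th:main}
For fixed $p$ and all sufficiently large $d$:
\begin{enumerate}[label=(\alph*)]
\item If $2\le p\le\infty$, then $\Rsm\asymp\Rch\asymp d^{-\gamma}$ and $\Rtv\asymp2^{-\gamma d}$.
\item If $1\le p<2$, then $2^{-\gamma d}\lesssim\Rtv\le\Rsm\lesssim d^\gamma2^{-\gamma d}$.
\item If $1<p<2$, then $d^{-\gamma}\lesssim\Rch\lesssim(d/\ln d)^{-\gamma}$.
\item If $p=1$, then $\Rch\asymp1/d$.
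\end{enumerate}
\end{theorem}

Thus $p=2$ is the only value at which smoothing and the bound \eqref{eq:tv} are jointly optimal up to constants.

\subsection{Additional Remarks}

\paragraph{Gaussian noise is not enough}
Let $p>2$ and $n=D/4$. Let the spectrum contain $0$, the basis vectors $e_k$ and an orthonormal Hadamard basis. Faithful Gaussian noise with any covariance $\Sigma$ has $\Sigma_{kk}\le2\ln2$. Taking the trace, some Hadamard vector $h$ has $h^T\Sigma h\le2\ln2$, so $|\phi(h)|\ge1/2$. Since $\|h\|_q=n^\gamma$, Lemma~\ref{lem:attack} gives $r\lesssim2^{-\gamma d}$.

\paragraph{When the gain appears}
If the frequencies span $m$ dimensions, suitable Gaussian noise already certifies a radius of order $m^{-\gamma}$ (see the proof of Theorem~\ref{th:main}). For $p>1$ our certificates improve on this when $m\gg d$, as for encodings that assign separate features to multi-qubit $Z$ rotations. A layer of single-qubit rotations has $m\le d$.

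\paragraph{Limitations}
Faithfulness is a condition on frequencies and does not by itself guarantee test accuracy. Our certified radii stay bounded as $f_0\to1$, and we do not claim optimal dependence on $f_0$ or $L$. We also do not bound the gate cost of the channel in Theorem~\ref{th:adapted}.

\section{Worst-Case Encodings}\label{sec:hard}

In place of experiments, we give four families of encodings that limit the radius. If a family has fewer than $D$ spectral vectors, we repeat one of them.

\begin{theorem}[Limits on the Radius]\label{th:hard}
For all sufficiently large $d$, there are parallel encodings on $d$ qubits with the following properties.
\begin{enumerate}[label=(\alph*)]
\item \emph{Hypercube.} For $p\ge2$ and $\Lambda=\{0,1\}^d$, every faithful channel has $r\le16\pi d^{-\gamma}$.
\item \emph{Expander.} For $p=1$, every faithful channel has $r\le12\pi/d$.
\item \emph{Torus.} For $1<p<2$, every faithful channel has $r\lesssim(d/\ln d)^{-\gamma}$.
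\item \emph{Sampled torus.} For $1\le p<2$, every faithful smoothing channel has $r\lesssim(D/d)^{-\gamma}$.
\end{enumerate}
\end{theorem}

Part (a) is ordinary angle encoding, with one feature per qubit. Parts (c) and (d) explain why smoothing fails. To constrain a general channel, the spectrum contains an entire $m$-dimensional torus, which has $m^m$ points. A smoothing channel is translation invariant, so $O(m\ln m)$ frequencies at a single base point constrain it just as strongly.

\section{Conclusion}

For parallel encodings on $d$ qubits and channels that keep the low frequencies, the best worst-case $\ell_p$ radius is inverse polynomial in $d$ for every fixed $p$. For $p\ne2$, the total variation certificate misses it by an exponential factor. For $p>2$, stable noise with a sharper analysis closes the gap. For $p<2$, no smoothing distribution does, and more general dephasing is required. It remains open to remove the logarithm for $1<p<2$ and to implement the adapted channels efficiently.

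\appendix

We first prove four lemmas. Two are used for the certificates and two for the attacks.

\begin{lemma}\label{lem:der}
Let $u_1,\dots,u_D$ be unit vectors in a real Hilbert space, and put $A_{ij}=\ip{u_i}{u_j}$. Suppose that for every $v$ with $\|v\|_p=1$ there are vectors $w_i$ with $\|w_i\|\le W$ and
\begin{equation}\label{eq:w}
\ip{u_i}{w_j}-\ip{w_i}{u_j}=\ip v{\lambda_i-\lambda_j}A_{ij}\quad\text{for all }i,j.
\end{equation}
Then, for a one-layer classifier with channel $\rho\mapsto A\odot\rho$, the function $\arcsin\sqrt f$ is $W$-Lipschitz in $\ell_p$, and $r\ge1/(20W)$. If each of $L$ layers satisfies the hypothesis with $w_i\perp u_i$, then $\arcsin\sqrt f$ is $\sqrt L\,W$-Lipschitz.
\end{lemma}
\begin{proof}
Put $V\ket i=\ket i\otimes u_i$ and $V'\ket i=\iota\ket i\otimes w_i$, so that $\|V'\|\le W$. The channel is $\Tr_E(V\rho V^H)$. Write $\tau=U(x)\rho U(x)^H$. By \eqref{eq:w}, the derivative of the layer in direction $v$ is $\Tr_E(V'\tau V^H+V\tau V'^H)$.

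Purify the other operations, so that $f=\bra\psi\Pi\ket\psi$ with $0\preceq\Pi\preceq I$. Let $\psi_l$ be the final vector when $V$ is replaced by $V'$ in layer $l$. The product rule gives $\partial_vf=2\re\bra\psi\Pi\ket{\sum_l\psi_l}$. Since $V^HV'$ is anti-Hermitian, $\re\langle\psi|\psi_l\rangle=0$, and we may replace $\Pi$ by $\Pi-fI$. As $\|(\Pi-fI)\psi\|^2\le f(1-f)$,
\[
|\partial_vf|\le2\sqrt{f(1-f)}\,\Big\|\sum\nolimits_l\psi_l\Big\| .
\]
Each $\psi_l$ has norm at most $W$. If $w_i\perp u_i$, then $V^HV'=0$. In that case $\psi_l\perp\psi_{l'}$ for $l<l'$, because the isometries after layer $l'$ cancel and leave the factor $V^HV'$. Integrating along a segment proves both Lipschitz bounds. The bound on $r$ follows because $\sin^2$ is $1$-Lipschitz.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $\mu_1,\dots,\mu_D\in\R^m$, and let $y$ be Gaussian with mean $\mu_i$ and identity covariance. If $\mu_o$ is a point nearest to $y$, then $\E\|\mu_o-\mu_i\|_2^2\le8\ln D$.
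\end{lemma}
\begin{proof}
Put $g=y-\mu_i$ and $\Delta_j=\mu_j-\mu_i$. The choice of $o$ gives $\|\Delta_o\|^2\le2\ip g{\Delta_o}$. Hence
\[
\tfrac18\|\Delta_o\|^2\le\ln\sum\nolimits_j\exp\big(\tfrac12\ip g{\Delta_j}-\tfrac18\|\Delta_j\|^2\big).
\]
Every summand has mean $1$, so Jensen's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:attack}
The coherence matrix $A$ of any channel $\N$ is positive semidefinite, with $|A_{ij}|\le1$. There is a channel $\bar\N$ with $r(\N,\Lambda)\le r(\bar\N,\Lambda)$ that multiplies each off-diagonal entry $\rho_{ij}$ by $A_{ij}$ and whose output diagonal depends only on the input diagonal. If $|A_{ij}|\ge1/10$ and $\lambda_i\neq\lambda_j$, then
\[
r(\N,\Lambda)\le\pi/\|\lambda_i-\lambda_j\|_q .
\]
\end{lemma}
\begin{proof}
For Kraus operators $E_k$, we have $A_{ij}=\sum_k(E_k)_{ii}\overline{(E_k)_{jj}}$. This gives the first claim.

Let $G$ be diagonal with independent uniform phases, and put $\bar\N(\rho)=\E\,G^H\N(G\rho G^H)G$. Averaging over the phases gives the stated form. Since $G$ commutes with $U(x)$ and $T$ is convex, any trace distance attained by $\bar\N$ is attained or exceeded by $\N$ on some input $G\rho G^H$.

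Finally, choose $v$ with $\ip v{\lambda_i-\lambda_j}=\pi$ and $\|v\|_p=\pi/\|\lambda_i-\lambda_j\|_q$. On the input $(\ket i+\ket j)/\sqrt2$, the outputs of $\bar\N$ at $0$ and $v$ have trace distance $|A_{ij}|$.
\end{proof}

\begin{lemma}\label{lem:torus}
Let $m\ge16$, $t=\lfloor\sqrt m/4\rfloor$ and $c(\theta)=\prod_{k\le m}\cos^2(\theta_k/2)$. Let $\nu$ be a positive measure of mass at most $1$ on $[-\pi,\pi]^m$ with $\int c\,d\nu\ge0.49$. Then $\int\cos(\tau\theta_k)\,d\nu\ge1/10$ for some $k$ and some $\tau\in\{t,2t\}$.
\end{lemma}
\begin{proof}
Put $F(\theta)=\frac1m\sum_k(1+\cos t\theta_k)^2\ge0$. From $(1+\cos z)^2\ge4-2z^2$ we get $F\ge4-\|\theta\|_2^2/8$. Also $c(\theta)\le e^{-\|\theta\|_2^2/4}$ and $\sup_{z\ge0}ze^{-z/4}=4/e$. Therefore
\[
F\ge e^{-\|\theta\|_2^2/4}F\ge4c-0.2,
\]
and $\int F\,d\nu\ge1.76$. Now $(1+\cos z)^2=\frac32+2\cos z+\frac12\cos2z$. So some $k$ satisfies
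\[
\int\big(2\cos t\theta_k+\tfrac12\cos2t\theta_k\big)\,d\nu\ge0.26>\tfrac52\cdot\tfrac1{10}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Theorem \ref{th:stable}: Proof}]
By rescaling the spectrum we may assume $\sigma=1$. We construct the vectors required by Lemma~\ref{lem:der}.

\emph{Step 1: one coordinate.} There are maps $a,b:\R\to L^2(\R)$ with
\begin{align}
\|a(z)-a(z')\|^2&=|z-z'|^q,\label{eq:a}\\
\ip{a(z)-a(z')}{b(z)+b(z')}&=z-z',\label{eq:ab}\\
\|b(z)\|^2&\le|z|^{2-q}/\sin^2(\pi q/2).\label{eq:b}
\end{align}
To define them, let $\chi_z=\mathbf 1_{[0,z]}$ for $z\ge0$ and $\chi_z=-\mathbf 1_{[z,0]}$ for $z<0$. Let $M_\alpha$ be the Fourier multiplier $|\xi|^\alpha$. For an interval $I$ and $0<s<2$, Plancherel's theorem gives $\|M_{(1-s)/2}\mathbf 1_I\|^2=J(s)|I|^s$, where
\[
J(s)=\frac2\pi\int_0^\infty\frac{1-\cos\xi}{\xi^{1+s}}\,d\xi=\frac1{\Gamma(1+s)\sin(\pi s/2)} .
\]
Define the real functions
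\begin{align*}
a(z)&=J(q)^{-1/2}M_{(1-q)/2}\,\chi_z,\\
b(z)&=J(q)^{1/2}M_{(q-1)/2}\,|\chi_z| .
\end{align*}
Up to sign, $\chi_z-\chi_{z'}$ is the indicator of an interval of length $|z-z'|$. This gives \eqref{eq:a}. Next, $\ip{a(z)}{b(z')}=\int\chi_z|\chi_{z'}|$ is symmetric in $z,z'$ and equals $z$ when $z'=z$. This gives \eqref{eq:ab}. Finally, $\|b(z)\|^2=J(q)J(2-q)|z|^{2-q}$. Log-convexity gives $\Gamma(1+q)\Gamma(3-q)\ge\Gamma(2)^2=1$, which proves \eqref{eq:b}.

\emph{Step 2: Gaussian vectors.} For $a,b\in\R^m$, let $g_a$ be the square root of the Gaussian density with mean $2a$ and identity covariance. Put $g_{a,b}(y)=\ip b{y-2a}g_a(y)$. Then $\|g_{a,b}\|=\|b\|$. The product $g_ag_{a'}$ is $e^{-\|a-a'\|^2/2}$ times the Gaussian density with mean $a+a'$. Hence
\begin{equation}\label{eq:g}
\begin{aligned}
\ip{g_a}{g_{a'}}&=e^{-\|a-a'\|^2/2},\\
\ip{g_a}{g_{a',b}}&=\ip b{a-a'}\,e^{-\|a-a'\|^2/2}.
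\end{aligned}
\end{equation}

\emph{Step 3: the environment.} Fix $v$ with $\|v\|_p=1$. For levels $i$ and $o$, define vectors in $L^2(\R)^n$ by
\begin{gather*}
a_i=(a(\lambda_{ik}))_k,\qquad a_i^o=(a(\lambda_{ik}-\lambda_{ok}))_k,\\
b_i^o=(v_k\,b(\lambda_{ik}-\lambda_{ok}))_k .
\end{gather*}
We identify the span of these finitely many vectors with $\R^m$. By \eqref{eq:a} and \eqref{eq:ab}, for every $o$,
\begin{gather*}
\|a_i-a_j\|^2=\|a_i^o-a_j^o\|^2=\|\lambda_i-\lambda_j\|_q^q,\\
\ip{a_i^o-a_j^o}{b_i^o+b_j^o}=\ip v{\lambda_i-\lambda_j}.
\end{gather*}
For $y\in\R^m$, let $o=o(y)$ be the first index minimizing $\|y-2a_o\|$. In $L^2(\R^m\times\R^m)$, set
\begin{align*}
u_i(y,y')&=g_{a_i}(y)\,g_{a_i^{o}}(y'),\\
w_i(y,y')&=g_{a_i}(y)\,g_{a_i^{o},\,b_i^{o}}(y').
\end{align*}
Integrate over $y'$ first and use \eqref{eq:g}. By the two identities above, the inner integrals needed below do not depend on $o$. We obtain $\ip{u_i}{u_j}=e^{-\|\lambda_i-\lambda_j\|_q^q}$, so these vectors define the channel \eqref{eq:stable}. We also obtain \eqref{eq:w} and $w_i\perp u_i$.

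\emph{Step 4: the norm of $w_i$.} Draw $y$ from the density $g_{a_i}^2$ and put $z=\lambda_i-\lambda_{o(y)}$. Lemma~\ref{lem:dec} gives $\E\|z\|_q^q\le2\ln D$. Note that $(2-q)/q=1-2/p=2\gamma\le1$. By \eqref{eq:b} and the inequalities of H\"older and Jensen,
\begin{align*}
\sin^2(\pi q/2)\,\|w_i\|^2&\le\E\sum\nolimits_kv_k^2|z_k|^{2-q}\\
&\le\E\|z\|_q^{2-q}\le(2\ln D)^{2\gamma}.
\end{align*}
Lemma~\ref{lem:der} completes the proof.
\end{proof}

\begin{proof}[\textbf{Corollary \ref{cor}: Proof}]
Apply Theorem~\ref{th:stable} with $q=1$, and use $\arcsin\sqrt f-\pi/4=\frac12\arcsin(2f-1)$.
\end{proof}

\begin{proof}[\textbf{Theorem \ref{th:adapted}: Proof}]
Call a family of probability distributions $P_1,\dots,P_D$ \emph{admissible} if $H(P_i,P_j)\le\|\lambda_i-\lambda_j\|_q$ for all $i,j$. With $u_i=\sqrt{P_i}$, we have $A_{ij}=1-H(P_i,P_j)^2/2$, so an admissible family defines a faithful channel.

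Suppose that for each $v$ with $\|v\|_p=1$ there is an estimator $h$ such that, for every $i$,
\begin{equation}\label{eq:est}
\E_{P_i}\big(h-\ip v{\lambda_i}\big)^2\le W^2 .
\end{equation}
Then $w_i=(h-\ip v{\lambda_i})u_i$ satisfies \eqref{eq:w}. It therefore suffices to find an admissible family with such estimators.

\emph{Step 1: a first family.} Put $d_i(o)=\|\lambda_i-\lambda_o\|_q$ and $P_i(o)\propto e^{-2d_i(o)}$ on $\{1,\dots,D\}$. Let $F_t=e^{-(1-t)d_i-td_j}$. The curve $F_t/\|F_t\|_2$ joins $\sqrt{P_i}$ to $\sqrt{P_j}$ as $t$ runs over $[0,1]$. Its speed is at most $\|\partial_tF_t\|_2/\|F_t\|_2\le\|\lambda_i-\lambda_j\|_q$, so the family is admissible.

Moreover, $P_i(d_i>s)\le De^{-2s}$. So $d_i$ is stochastically dominated by $(\ln D+Y)/2$, where $Y$ is standard exponential. The estimator $h=\ip v{\lambda_o}$ gives $W\le(\ln D+\sqrt2)/2$. This settles $p=1$.

From now on, let $2<q<\infty$. Let $K$ be the infimum of the numbers $R$ with the following property: every spectrum of $D$ vectors, in every dimension, has an admissible family on $\{1,\dots,D\}$ with $\E_{P_i}d_i^q\le R^q$ for all $i$. Step 1 shows that $K<\infty$.

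\emph{Step 2: a feature map.} For $t>0$, let $S_t(z)=\mathrm{sign}(z)(|z|-t)_+$. Let $\mu(dt)=(q-2)t^{q-3}dt$, so that $\mu(0,\tau]=\tau^{q-2}$. Define $\Psi:\R^n\to L^2(\mu)^n$ by $\Psi(z)_k(t)=S_t(z_k)$.

For scalars, $|S_t(z)-S_t(z')|$ lies between $|z-z'|-2t$ and $|z-z'|$, and it vanishes for $t\ge\max(|z|,|z'|)$. Integrating over $t\le|z_k-z_k'|/4$ gives the first inequality below. H\"older's inequality gives the second:
\begin{equation}\label{eq:psi}
\begin{aligned}
4^{1-q}\|z-z'\|_q^q&\le\|\Psi(z)-\Psi(z')\|^2\\
&\le\|z-z'\|_q^2\big(\|z\|_q+\|z-z'\|_q\big)^{q-2}.
\end{aligned}
\end{equation}

\emph{Step 3: a second family.} Let $R>\max(K,1)$. Applying the definition of $K$ to $\Lambda/2$ gives a family $P_i$ with
\[
H(P_i,P_j)\le\tfrac12\|\lambda_i-\lambda_j\|_q,\qquad\E_{P_i}d_i^q\le(2R)^q .
\]
Put $s=(4R)^{q/2-1}$. Let $Q_i$ be the law of $(o,y)$, where $o\sim P_i$ and $y$ is Gaussian with mean $\Psi(\lambda_i-\lambda_o)/s$ and identity covariance. We take $y$ in the finite-dimensional span of all these means.

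We check that $(Q_i)$ is admissible. Let $\Delta=\|\lambda_i-\lambda_j\|_q$. Since $H\le\sqrt2$, we may assume $\Delta\le2$. Two Gaussians with identity covariance have Hellinger distance at most half the distance between their means. The triangle inequality and \eqref{eq:psi} therefore give
\[
H(Q_i,Q_j)\le\frac\Delta2+\frac\Delta{2s}\Big(\E_{P_i}(d_i+\Delta)^{q-2}\Big)^{1/2}\le\Delta .
\]
The last step uses $\E_{P_i}(d_i+\Delta)^{q-2}\le(2R+2)^{q-2}\le s^2$, which follows from the inequalities of Jensen and Minkowski.

\emph{Step 4: a bound on $K$.} From $(o,y)$, compute an index $o'$ for which $\Psi(\lambda_{o'}-\lambda_o)/s$ is nearest to $y$. The laws of $o'$ form an admissible family by post-processing. Lemma~\ref{lem:dec}, applied conditionally on $o$, and \eqref{eq:psi} give
\[
4^{1-q}\,\E_{Q_i}\|\lambda_i-\lambda_{o'}\|_q^q\le8s^2\ln D .
\]
This holds for every spectrum, so $K^q\le8\cdot4^{q-1}(4R)^{q-2}\ln D$. If $K\ge1$, letting $R\downarrow K$ gives $K\le4^q\sqrt{\ln D}$. This bound is trivial if $K<1$. We now fix $R=2\cdot4^q\sqrt{\ln D}$ and use the corresponding family $(Q_i)$.

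\emph{Step 5: the estimator.} Let $\|v\|_p=1$. Put $\tau=s^{2/q}$ and $\tau_k=\tau|v_k|^{p-1}$. Define $\zeta\in L^2(\mu)^n$ by
\[
\zeta_k(t)=v_k\,\tau_k^{2-q}\,\mathbf 1\{t\le\tau_k\},
\]
with $\zeta_k=0$ when $v_k=0$. The $k$th term of $\ip\zeta{\Psi(z)}$ is $v_k$ times an average of $S_t(z_k)$ over $t\le\tau_k$. Since $|S_t(z_k)-z_k|\le t$,
\[
\big|\ip\zeta{\Psi(z)}-\ip vz\big|\le\sum\nolimits_k|v_k|\tau_k=\tau .
\]
Using $2+(p-1)(2-q)=p$, we also get
\[
\|\zeta\|^2=\sum\nolimits_kv_k^2\tau_k^{2-q}=\tau^{2-q}.
\]
Take $h=\ip v{\lambda_o}+s\ip\zeta y$. Given $o$, it estimates $\ip v{\lambda_i}$ with bias at most $\tau$ and variance at most $s^2\tau^{2-q}=\tau^2$. Hence \eqref{eq:est} holds for $(Q_i)$ with
\[
W=\sqrt2\,\tau=\sqrt2\,(4R)^{1-2/q}\lesssim d^\gamma.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Theorem \ref{th:hard}: Proof}]
\emph{(a)} Here $U(x)=\bigotimes_k\mathrm{diag}(1,e^{-\iota x_k})$. Let $\rho$ be the output of the channel $\bar\N$ of Lemma~\ref{lem:attack} on $\ket+^{\otimes d}$. Its output at $x$ is then $U(x)\rho U(x)^H$. Faithfulness on the edges of the cube gives $\Tr\rho X_k\ge1/2$ for each Pauli operator $X_k$.

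For $s\in\{\pm1\}^d$, put $Y_s=d^{-1/2}\sum_ks_kY_k$. The average of $Y_s^2$ over $s$ is $I$, so we can fix $s$ with $\Tr\rho Y_s^2\le1$. Assume $d\ge1024$, and choose $t\le16\pi/\sqrt d$ with $\sin t=32/\sqrt d$. Then
\[
U(-ts)^HY_s\,U(-ts)=\cos t\;Y_s+\frac{32}d\sum\nolimits_kX_k .
\]
Let $Z$ be the outcome of measuring $Y_s$. At $x=0$, we have $\Pr(Z>5)\le1/25$. At $x=-ts$, we have $\E Z\ge15$ and $\E Z^2\le33^2$. Since $\E Z\le5+\E[Z\mathbf 1_{Z>5}]$, the Cauchy--Schwarz inequality gives $\Pr(Z>5)\ge(10/33)^2$. The two probabilities differ by more than $1/20$, and $\|ts\|_p\le16\pi d^{-\gamma}$.

\emph{(b)} Marcus, Spielman and Srivastava \cite{mss} prove that for every even $D$ and every degree $k\ge3$, there is a $k$-regular bipartite multigraph on $D$ vertices whose second largest eigenvalue is at most $2\sqrt{k-1}$. Take $k=64$. The graph is connected, and its normalized adjacency matrix satisfies $M\preceq\frac14I+\frac3{4D}\mathbf 1\mathbf 1^T$.

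Let $\lambda_i\in\R^D$ list the graph distances from $i$ to all vertices. Then $\|\lambda_i-\lambda_j\|_\infty$ is the graph distance between $i$ and $j$. Faithfulness and $A\succeq0$ give
\[
\frac12\le\frac{\Tr MA}D\le\frac14+\frac3{4D^2}\sum\nolimits_{i,j}\re A_{ij}.
\]
So the mean of $\re A_{ij}$ is at least $1/3$. A ball of radius $d/12$ has at most $2\cdot64^{d/12}=2\sqrt D$ vertices, which is at most $D/5$ for $d\ge7$. Since $1/5+1/10<1/3$, some pair at distance more than $d/12$ has $\re A_{ij}\ge1/10$. Now apply Lemma~\ref{lem:attack}.

\emph{(c)} Let $m$ be maximal with $m^m\le D$, so that $m\gtrsim d/\ln d$. For $z\in\mathbb Z_m^m$, define $\lambda_z\in\R^{2m}$ by
\[
\lambda_z=\frac{m\,(2m)^{-1/q}}{2\pi}\Big(\cos\frac{2\pi z_k}m,\ \sin\frac{2\pi z_k}m\Big)_{k\le m}.
\]
Then $\|\lambda_{z+\varepsilon}-\lambda_z\|_q\le1$ for all $\varepsilon\in\{0,\pm1\}^m$. With $t$ as in Lemma~\ref{lem:torus} and $\tau\in\{t,2t\}$,
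\[
\|\lambda_{z+\tau e_k}-\lambda_z\|_q\gtrsim\tau m^{-1/q}\gtrsim m^\gamma .
\]

The function $\psi(h)=m^{-m}\sum_zA_{z+h,z}$ is positive definite on $\mathbb Z_m^m$, and $\psi(0)\le1$. Hence $\psi(h)=\int e^{\iota\ip h\theta}d\nu$ for a positive measure $\nu$ of mass at most $1$ on $[-\pi,\pi]^m$.

Let $\varepsilon$ have independent coordinates that equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then $\E e^{\iota\ip\varepsilon\theta}=c(\theta)$, so faithfulness gives $\int c\,d\nu=\E\psi(\varepsilon)\ge1/2$. By Lemma~\ref{lem:torus}, $\re\psi(\tau e_k)\ge1/10$ for some $k$ and $\tau$. So $\re A_{z+\tau e_k,z}\ge1/10$ for some $z$, and Lemma~\ref{lem:attack} gives $r\lesssim m^{-\gamma}$.

\emph{(d)} For any $m\ge16$, there are $N=O(m\ln m)$ vectors $\varepsilon^1,\dots,\varepsilon^N\in\{0,\pm1\}^m$ with
\begin{equation}\label{eq:net}
\Big|\frac1N\sum\nolimits_l\cos\ip{\varepsilon^l}\theta-c(\theta)\Big|\le\frac1{100}\quad\text{for all }\theta .
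\end{equation}
To see this, draw them independently from the distribution in (c). Both functions in \eqref{eq:net} are periodic and $m$-Lipschitz in $\ell_\infty$. It is thus enough to have error at most $1/200$ on a $1/(400m)$-net of $[-\pi,\pi]^m$. Such a net has $e^{O(m\ln m)}$ points, so Hoeffding's inequality and a union bound apply.

Choose $m\gtrsim D/d$ with $1+N+2m\le D$, and take
\[
\Lambda=m^{-1/q}\big(\{0,\varepsilon^1,\dots,\varepsilon^N\}\cup\{te_k,2te_k:k\le m\}\big).
\]
Let $\delta$ define a faithful smoothing channel, and let $\nu$ be the law of $m^{-1/q}\delta$ modulo $2\pi$. Since $\|m^{-1/q}\varepsilon^l\|_q\le1$, we have $\int\cos\ip{\varepsilon^l}\theta\,d\nu\ge1/2$ for every $l$. By \eqref{eq:net}, $\int c\,d\nu\ge0.49$. Lemma~\ref{lem:torus} then gives coherence at least $1/10$ between $0$ and some $m^{-1/q}\tau e_k$. Lemma~\ref{lem:attack} yields $r\le\pi m^{1/q}/t\lesssim m^{-\gamma}$.
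\end{proof}

\begin{proof}[\textbf{Theorem \ref{th:main}: Proof}]
We first show that $\Rtv\gtrsim D^{-\gamma}$ for all $p$. Let $E$ be the span of the frequencies $\lambda_i-\lambda_j$, and let $m<D$ be its dimension. Lewis's theorem \cite{lewis} (John's theorem when $q=\infty$) states that an $m$-dimensional subspace of $\ell_q^n$ carries a Euclidean norm $|\cdot|$ with $|\omega|\le\|\omega\|_q\le m^\gamma|\omega|$.

Take a centered Gaussian $\delta$ with $\mathrm{Var}\ip\delta\omega=|\omega|^2$ for $\omega\in E$, and with an independent isotropic component in $E^\perp$. It is faithful because $e^{-1/2}>1/2$. The Mahalanobis norm of the component of $v$ in $E$ is
\[
\sup\nolimits_{\omega\in E,\,|\omega|\le1}\ip v\omega\le m^\gamma\|v\|_p .
\]
The contribution of $E^\perp$ becomes arbitrarily small as its variance grows. Hence $\mathrm{TV}(\delta,\delta+v)\lesssim D^\gamma\|v\|_p$.

Next we show that $\Rtv\lesssim D^{-\gamma}$ for $p\ge2$. Take $n=D-1$ and $\Lambda=\{0,e_1,\dots,e_n\}$. A faithful $\delta$ satisfies $\E\cos\delta_k\ge1/2$ for all $k$. It is therefore also faithful for the hypercube encoding on $n$ qubits. Theorem~\ref{th:hard}(a) and \eqref{eq:tv} then show that a shift of norm $O(n^{-\gamma})$ has total variation distance at least $1/20$.

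The remaining lower bounds follow from Theorem~\ref{th:stable} with $\sigma^q=\ln2$ and $L=1$, and from Theorem~\ref{th:adapted}. For $p=2$ they follow from the bound on $\Rtv$. The remaining upper bounds are those of Theorem~\ref{th:hard}, combined with $\Rtv\le\Rsm\le\Rch$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{saxena} A. Saxena, T. Wollschl\"ager, N. Franco, J. M. Lorenz and S. G\"unnemann, ``Certifiably robust encoding schemes,'' arXiv:2408.01200, 2024.
\bibitem{cohen} J. Cohen, E. Rosenfeld and J. Z. Kolter, ``Certified adversarial robustness via randomized smoothing,'' ICML, 2019.
\bibitem{blum} A. Blum, T. Dick, N. Manoj and H. Zhang, ``Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images,'' J. Mach. Learn. Res., vol. 21, 2020.
\bibitem{kumar} A. Kumar, A. Levine, T. Goldstein and S. Feizi, ``Curse of dimensionality on randomized smoothing for certifiable robustness,'' ICML, 2020.
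\bibitem{yang} G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn and J. Li, ``Randomized smoothing of all shapes and sizes,'' ICML, 2020.
\bibitem{schuld} M. Schuld, R. Sweke and J. J. Meyer, ``Effect of data encoding on the expressive power of variational quantum-machine-learning models,'' Phys. Rev. A, vol. 103, 032430, 2021.
\bibitem{du} Y. Du, M.-H. Hsieh, T. Liu, D. Tao and N. Liu, ``Quantum noise protects quantum classifiers against adversaries,'' Phys. Rev. Research, vol. 3, 023153, 2021.
\bibitem{weber} M. Weber, N. Liu, B. Li, C. Zhang and Z. Zhao, ``Optimal provable robustness of quantum classification via quantum hypothesis testing,'' npj Quantum Inf., vol. 7, 76, 2021.
\bibitem{angrisani} A. Angrisani, M. Doosti and E. Kashefi, ``Differential privacy amplification in quantum and quantum-inspired algorithms,'' arXiv:2203.03604, 2022.
\bibitem{agyemang} J. O. Agyemang, J. J. Kponyo, E. Amponsah and G. M. A. Boakye, ``Optimal quantum differential privacy via Fisher information spectral analysis,'' arXiv:2605.24166, 2026.
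\bibitem{fujiwara} A. Fujiwara and H. Imai, ``A fibre bundle over manifolds of quantum channels and its application to quantum statistics,'' J. Phys. A, vol. 41, 255304, 2008.
\bibitem{maccone} R. Demkowicz-Dobrza\'nski and L. Maccone, ``Using entanglement against noise in quantum metrology,'' Phys. Rev. Lett., vol. 113, 250801, 2014.
\bibitem{schoenberg} I. J. Schoenberg, ``Metric spaces and positive definite functions,'' Trans. Amer. Math. Soc., vol. 44, 1938.
\bibitem{mcsherry} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' FOCS, 2007.
\bibitem{bartal} Y. Bartal and L.-A. Gottlieb, ``Approximate nearest neighbor search for $\ell_p$-spaces $(2<p<\infty)$ via embeddings,'' Theor. Comput. Sci., vol. 757, 2019.
\bibitem{kps} R. Krauthgamer, N. Petruschka and S. Sapir, ``The power of recursive embeddings for $\ell_p$ metrics,'' arXiv:2503.18508, 2025.
\bibitem{naorren} A. Naor and K. Ren, ``Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$,'' arXiv:2502.10543, 2025.
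\bibitem{llr} N. Linial, E. London and Y. Rabinovich, ``The geometry of graphs and some of its algorithmic applications,'' Combinatorica, vol. 15, 1995.
\bibitem{cotype} M. Mendel and A. Naor, ``Metric cotype,'' Ann. of Math., vol. 168, 2008.
\bibitem{mss} A. W. Marcus, D. A. Spielman and N. Srivastava, ``Interlacing families IV: Bipartite Ramanujan graphs of all sizes,'' SIAM J. Comput., vol. 47, 2018.
\bibitem{lewis} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' Studia Math., vol. 63, 1978.
\end{thebibliography}

\end{document}
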